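\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\allowdisplaybreaks
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\scL}{\mathscr{L}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Eig}{\mathrm{Eig}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title{An accelerated Newton-CG method for nonconvex optimization:\\
optimal complexity from the negative part of the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a nonconvex function with $\nu$-H\"older continuous Hessian. Existing bounds for Newton-conjugate gradient (Newton-CG) methods charge the same price for the variation of positive and of negative curvature. We show that positive curvature is much cheaper. We give a parameter-free method whose operation complexity requires a modulus of continuity only for the \emph{negative part} of the Hessian, and whose iteration complexity depends on the modulus of the full Hessian through a reduced power. The method always attains the orders of He, Huang and Lu, and it improves on them whenever the negative part is the more regular of the two. For instance, if the negative part is Lipschitz continuous, it finds an $(\epsilon_g,\epsilon_H)$-second-order stationary point with $\tO(\epsilon_g^{-7/4}+\epsilon_H^{-7/2})$ gradients and Hessian-vector products for every $\nu\in[0,1]$, including $\nu=0$. For first-order stationary points we prove a lower bound that matches our iteration complexity in all parameters. It holds for randomized algorithms with access to derivatives of every order.
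\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{pb}
\min_{x\in\bR^n} f(x),
\end{equation}
where $f$ is nonconvex and $\nabla^2f$ is H\"older continuous near a level set, with exponent $\nu\in[0,1]$ and modulus $H_\nu$. A point $x$ is an $\epsilon_g$-first-order stationary point (FOSP) if $\|\nabla f(x)\|\le\epsilon_g$. It is an $(\epsilon_g,\epsilon_H)$-second-order stationary point (SOSP) if also $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$. \emph{Iteration complexity} counts Newton systems and eigenvalue problems, each posed at a single point. \emph{Operation complexity} counts gradients and Hessian-vector products.

For $\nu=1$, cubic regularization finds an $\epsilon_g$-FOSP in $\cO(\epsilon_g^{-3/2})$ iterations \cite{NP}, which is optimal \cite{CDHS1}. A parameter-free version with sharp constants for SOSPs is given in \cite{FMT}. Accelerated gradient methods \cite{CDHS18,LL} and the Newton-CG method of \cite{ROW} need $\tO(\epsilon_g^{-7/4})$ operations, and this exponent was recently shown to be optimal \cite{Zhou,ZW}. Better bounds are available in moderate dimension \cite{ABSZ,CLLZ} and when the third derivative is Lipschitz continuous \cite{HZ}.

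For general $\nu$, regularized Newton methods were analyzed in \cite{GN}. He, Huang and Lu \cite[Theorems 4 and 5]{HHL} gave a parameter-free Newton-CG method that finds an SOSP in
\begin{equation}\label{old}
\cO\big(H_\nu^{1/(1+\nu)}\epsilon_g^{-(2+\nu)/(1+\nu)}+H_\nu^{2/\nu}\epsilon_H^{-(2+\nu)/\nu}\big)
\end{equation}
iterations, and a FOSP in $\tO(\epsilon_g^{-(4+3\nu)/(2+2\nu)})$ operations. The heavy-ball method of \cite{MT} has the latter order without logarithms. The methods of \cite{ZZH} combine the first term of \eqref{old} with local superlinear convergence. That term cannot be improved as a function of $(H_\nu,\nu)$ alone \cite{CGT}.

All of these bounds measure the variation of the whole Hessian. We separate the negative part of the Hessian from the rest, and give it its own H\"older parameters $(G_\alpha,\alpha)$; see \eqref{neg} below. This is not a new hypothesis, because $(G_\alpha,\alpha)=(H_\nu,\nu)$ is always admissible. Put
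\begin{equation}\label{mus}
\mu_H=(H_\nu\epsilon_g^\nu)^{1/(1+\nu)},\qquad
\mu_G=(G_\alpha\epsilon_g^\alpha)^{1/(1+\alpha)},\qquad
\theta=\frac{2(1+\nu)}{4+3\nu}\in\Big[\frac12,\frac47\Big],
\end{equation}
so that one may always take $\mu_G\le\mu_H$. Let $\Delta$ bound the initial objective gap, and let $U_H\ge\mu_G$ bound the Hessian norm. The dimension-free bounds for an $\epsilon_g$-FOSP compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & iterations & operations (up to logarithms)\\ \hline
best previous bounds \cite{HHL,MT,ZZH} & $\Delta\epsilon_g^{-2}\mu_H$ & $\Delta\epsilon_g^{-2}(U_H\mu_H)^{1/2}$\\
Theorem~\ref{thm:fosp} & $\Delta\epsilon_g^{-2}\mu_H^{\theta}\mu_G^{1-\theta}$ & $\Delta\epsilon_g^{-2}(U_H\mu_G)^{1/2}$
\end{tabular}
\end{center}

We make two contributions.
\begin{itemize}
\item We give a Newton-CG method (Algorithm~\ref{alg:main}) that attains these bounds, and their analogues for SOSPs, without knowing $H_\nu,\nu,G_\alpha,\alpha,U_H$ or $\Delta$. When $\alpha=1$, it finds an SOSP in
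\begin{equation}\label{new}
\cO\big(\epsilon_g^{-7(2+\nu)/(8+6\nu)}+\epsilon_H^{-7(2+\nu)/(4+3\nu)}\big)\ \text{iterations and}\
\tO\big(\epsilon_g^{-7/4}+\epsilon_H^{-7/2}\big)\ \text{operations}.
\end{equation}
For every $\nu<1$, all four exponents are smaller than those of \cite{HHL}. At $\nu=1/4$, for example, the iteration exponents drop from $(1.8,\,9)$ to less than $(1.66,\,3.32)$. The case $\nu=0$ shows that the rate $\epsilon_g^{-7/4}$ needs no quantitative continuity of the positive part of the Hessian.
\item We prove that the iteration complexity for FOSPs is optimal up to an absolute constant, jointly in all parameters (Theorem~\ref{thm:lb}).
\end{itemize}
If the negative part is as rough as the whole Hessian, our first-order bounds coincide with the known ones.

The method is built from several known tools. Alternating an eigenvalue test with a convexified subproblem is due to Carmon, Duchi, Hinder and Sidford \cite{CDHS18}. Our subproblem solver is a version of Monteiro--Svaiter acceleration \cite{MS}, with steps confined to a small ball as in \cite{ball} and momentum damped as in \cite{CHJJS}. Its rate is the one known for convex problems \cite{ASS,CHJJS}. We obtain small gradients by recursive regularization \cite{AZ,LOZ}.

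The main new ingredient concerns negative curvature. Under \eqref{neg}, a direction of negative curvature may acquire large positive curvature after a very short step, so the usual line search argument is unavailable. We show that the same direction remains one of negative curvature for a local Moreau envelope over the full step (Lemma~\ref{lem:env}). Saddle points of Moreau envelopes were studied in \cite{DDD} under smoothness assumptions on the Hessian of the envelope, which we do not need. The lower bound uses the zero-chain and random rotation technique of \cite{CDHS1,CDHS2}; see also the block construction of \cite{Zhou}. Its new feature is that the rough part of the Hessian is kept apart from the indefinite part.

Section~\ref{sec:not} fixes the setting. Sections~\ref{sec:sub} and \ref{sec:main} present the subproblem solver and the main method. Section~\ref{sec:lb} states the lower bound, and Section~\ref{sec:proof} contains the proofs.

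\section{Notation and assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(x,R)$ for a closed ball. For a symmetric matrix with spectral decomposition $A=\sum_i\lambda_iq_iq_i^T$, let $A_-=\sum_i\max\{-\lambda_i,0\}q_iq_i^T$. The negative part of the Hessian is $\cN(x)=(\nabla^2f(x))_-\succeq0$. The symbol $\tO$ hides factors polylogarithmic in $n$, the failure probability, the tolerances and the problem constants.

Our standing assumption is that of \cite{HHL}.

\begin{assumption}\label{asp}
\begin{enumerate}[{\rm (a)}]
\item The set $\scL=\{x:f(x)\le f(x^0)\}$ is compact.
\item $f\in C^2(\bR^n)$, and there are a bounded convex open set $\Omega\supseteq\scL$, $\nu\in[0,1]$ and $H_\nu>0$ with $\|\nabla^2f(x)-\nabla^2f(y)\|\le H_\nu\|x-y\|^\nu$ for all $x,y\in\Omega$.
\end{enumerate}
\end{assumption}

We call a pair $(G_\alpha,\alpha)\in(0,\infty)\times[0,1]$ \emph{admissible} if
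\begin{equation}\label{neg}
\min\big\{\|\cN(x)-\cN(y)\|,\ \|\nabla^2f(x)-\nabla^2f(y)\|\big\}\le G_\alpha\|x-y\|^\alpha\qquad\forall x,y\in\Omega.
\end{equation}
The minimum makes $(H_\nu,\nu)$ admissible. It is needed because $A\mapsto A_-$ is not nonexpansive in the spectral norm.

Our method takes an initial radius $R_0>0$. We fix positive constants $\Delta\ge f(x^0)-\min f$ and $U_H\ge\max\{\|\nabla^2f(x)\|:x\in\scL+B(0,R_0)\}$.

\begin{remark}
Here are four situations with better admissible pairs.
\begin{enumerate}[(i)]
\item If $\nabla^2f\succeq-GI$ on $\Omega$, then $(G,0)$ is admissible.
\item Suppose that $f$ is $C^3$ with $\|\nabla^3f\|\le G$ on the set where $\lambda_{\min}(\nabla^2f)<0$. Then $(G,1)$ is admissible, however rough $\nabla^2f$ is elsewhere. Indeed, either the segment $[x,y]$ lies in that set, or $0\preceq\cN(x),\cN(y)\preceq G\|x-y\|I$.
\item Suppose that $f(u,w)=f_1(u)+f_2(w)$ in some unknown orthonormal basis, where $f_1$ is convex and $\nabla^2f_2$ is $G$-Lipschitz. Then $(G,1)$ is admissible.
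\item Let $f=t^p$ with $t=\max\{c,0\}$, $c\in C^3$ and $2<p<3$, as in the infeasibility problem of \cite{HHL} with one constraint. In general $\nu=p-2$, but one can take $\alpha=1$. To see this, write $\cN=p\,t^{p-2}A_-$ with $A=(p-1)\nabla c\nabla c^T+t\nabla^2c$. On bounded sets $A_-$ is Lipschitz and $\|A_-\|=\cO(t)$. Moreover, $(t_1^{p-2}-t_2^{p-2})t_2\le t_1^{p-1}-t_2^{p-1}$ for $t_1\ge t_2\ge0$. Hence $\cN$ is Lipschitz.
\end{enumerate}
\end{remark}

\section{An accelerated Newton-CG method for convexified subproblems}\label{sec:sub}

The two routines in this section act on a $C^2$ function $F$ that is expected, but not known, to be strongly convex near the starting point. The first is CG in Lanczos form with a bound on the step length, as in \cite{GLRT}. It may raise one of two flags. A flag interrupts the computation and is handled by the main method.

\begin{algo}[$\Step(F,y,\lambda_0,r)$]\label{alg:step}
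Let $b=\nabla F(y)$ and $A=\nabla^2F(y)$. If $b=0$, return $(0,\lambda_0)$. Otherwise, for $k=1,2,\ldots$:
\begin{enumerate}
\item Use one product with $A$ to extend the Lanczos basis $Q_k$ of $\mathrm{span}\{b,\ldots,A^{k-1}b\}$ and the tridiagonal matrix $T_k=Q_k^TAQ_k$. If $T_k\not\succeq0$, raise \textsc{indefinite}.
\item Let $\lambda$ be the least number $\ge\lambda_0$ for which the CG iterate $s=-\|b\|Q_k(T_k+\lambda I)^{-1}e_1$ has $\|s\|\le r$. Leave the loop if $\|(A+\lambda I)s+b\|\le\lambda\|s\|/4$.
\end{enumerate}
Return $(s,\lambda)$ if
\begin{equation}\label{ms}
\|\nabla F(y+s)+\lambda s\|\le\lambda\|s\|/2,
\end{equation}
and raise \textsc{inexact} otherwise.
\end{algo}

Every returned pair has $\lambda=\lambda_0$ or $\|s\|=r$.

\begin{algo}[$\Acc(F,z,\sigma,D,m)$, with $m$ a positive integer]\label{alg:acc}
Set $\lambda_0=\sigma m^2$, $r=Dm^{-3/2}$ and $u=v=z$. Repeat the following $8m$ times, and then return $u$.
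\begin{enumerate}
\item Set $y=(mu+v)/(m+1)$. If $\|y-z\|+r>5D$, return $u$.
\item Compute $(s,\lambda)=\Step(F,y,\lambda_0,r)$. Set $\tilde y=y+s$, $g=\nabla F(\tilde y)$ and $a=\lambda_0/(\lambda m)$.
\item Replace $v$ by $(v+a\tilde y-ag/\sigma)/(1+a)$. If $F(\tilde y)<F(u)$, replace $u$ by $\tilde y$.
\end{enumerate}
\end{algo}

For any $F$, Algorithm~\ref{alg:acc} evaluates $F$ and its derivatives only in $B(z,5D)$, and its output $z^+$ satisfies $F(z^+)\le F(z)$. The next theorem is proved in Section~\ref{sec:p1}.

\begin{theorem}\label{thm:sub}
\begin{enumerate}[{\rm (i)}]
\item Let $\varkappa=1+\|\nabla^2F(y)\|/\lambda_0$. Algorithm~\ref{alg:step} uses at most $\min\{n,2+\sqrt\varkappa\ln(8\varkappa)\}$ Hessian-vector products. It does not raise {\normalfont\textsc{indefinite}} if $\nabla^2F(y)\succeq0$. It does not raise {\normalfont\textsc{inexact}} if $\|\nabla^2F(y')-\nabla^2F(y)\|\le\lambda_0/4$ for all $y'\in B(y,r)$.
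\item Let $F$ be $\sigma$-strongly convex on a closed ball $\cB\supseteq B(z,5D)$. If no flag is raised, then the output of Algorithm~\ref{alg:acc} satisfies
\[
F(z^+)\le\max\Big\{\min_{\cB}F,\ F(z)-\frac{\sigma D^2}{2}\Big\}+\frac{\sigma D^2}{32}.
\]
\end{enumerate}
\end{theorem}

\section{A parameter-free Newton-CG method for problem \eqref{pb}}\label{sec:main}

We use the following fact about the randomized Lanczos method; see \cite{KW} and \cite[Lemma 2 and Appendix B]{ROW}. Given a symmetric matrix $A$, $\varepsilon>0$ and $\delta'\in(0,1)$, it needs no prior bound on $\|A\|$, and it returns a unit vector $d$ after
\[
\cO\big(\min\{n,(1+\|A\|/\varepsilon)^{1/2}\ln(2n/\delta')\}\big)
\]
products with $A$. With probability at least $1-\delta'$, this vector satisfies $d^TAd\le\lambda_{\min}(A)+\varepsilon$, and we then say that the call is \emph{accurate}. We write $(d,\kappa)=\Eig(x,\varepsilon)$ for a call with $A=\nabla^2f(x)$, where $\kappa=-d^TAd$. The $i$th call uses $\delta'=\delta/(2i^2)$, so all calls are accurate with probability at least $1-\delta$.

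The main method keeps a point $x$ and a radius $R$. If it finds significant negative curvature at $x$, it solves two proximal subproblems whose centers are shifted along the curvature direction. Otherwise it solves a short sequence of increasingly regularized subproblems. It halves $R$ when neither a sufficient decrease nor a stationary point results.

\begin{algo}\label{alg:main}
The inputs are $x^0$, $R_0>0$, $\epsilon_g>0$, $\delta\in(0,1)$ and, optionally, $\epsilon_H>0$ (otherwise $\epsilon_H=\infty$). Set $x=x^0$ and $R=R_0$, and repeat the following.
\begin{enumerate}
\item Set $\mu=\min\{\epsilon_g/R,\epsilon_H\}$, $(d,\kappa)=\Eig(x,\mu/80)$, $\sigma=\max\{\kappa,\mu/4\}$, $D=\frac{R}{20}(\mu/\sigma)^{1/2}$ and $J=1$.
\item Set $m=2^J$ and compute a trial point $\hat x$ as follows.
\begin{enumerate}[(a)]
\item If $\kappa>\mu/4$, let $\Phi_t(y)=f(y)+\frac32\sigma\|y-x-td\|^2$. Compute $\Acc(\Phi_t,x,\sigma,D,m)$ for $t=\pm D/2$, and let $\hat x$ be the output with the smaller value of $f$.
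\item If $\kappa\le\mu/4$, let $z_0=x$, $\sigma_j=4^j\sigma$, $D_j=8^{-j}D$ and
\[
F_j(y)=f(y)+\frac32\sum_{i=0}^j\sigma_i\|y-z_i\|^2.
\]
Compute $z_{j+1}=\Acc(F_j,z_j,\sigma_j,D_j,2^{-j}m)$ for $j=0,\ldots,J-1$. Then compute $(s,\lambda)=\Step(F_J,z_J,\sigma_J,D_J)$ and set $\hat x=z_J+s$.
\end{enumerate}
On \textsc{inexact}, increase $J$ by one and redo step 2. On \textsc{indefinite}, halve $R$ and go to step 1.
\item If $f(\hat x)\le f(x)-\sigma D^2/32$, set $x=\hat x$ and go to step 1.
\item Output $\hat x$ and stop if $\|\nabla f(\hat x)\|\le\epsilon_g$ and, in case $\epsilon_H<\infty$, the call $\Eig(\hat x,\mu/80)$ returns a value $\hat\kappa\le\mu/2$. Otherwise halve $R$.
\end{enumerate}
\end{algo}

An \emph{outer iteration} begins at each visit to step 1. An \emph{inner iteration} is one call to $\Step$ or $\Eig$. It uses the Hessian at one point, together with $\cO(1)$ function values and gradients.

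The theorems below are stated under the conditions
\begin{equation}\label{cond}
\scL+B(0,R_0)\subseteq\Omega,\qquad \epsilon_g/\mu_G\le R_0\le\Delta/\epsilon_g.
\end{equation}
The second holds for all small $\epsilon_g$, and the first is removed in Remark~\ref{rem:r0}. Both theorems are proved in Section~\ref{sec:p2}.

\begin{theorem}\label{thm:fosp}
Let Assumption~\ref{asp} hold, let $(G_\alpha,\alpha)$ be any admissible pair satisfying \eqref{cond}, and let $\epsilon_H=\infty$. With the notation \eqref{mus}, put
\begin{equation}\label{K1}
K_1=\frac{\Delta\mu_G}{\epsilon_g^2},\qquad
M_1=1+\min\Big\{\Big(\frac{\mu_H}{\mu_G}\Big)^{\theta},\Big(\frac{U_H}{\mu_G}\Big)^{1/2}\Big\}.
\end{equation}
Any output of Algorithm~\ref{alg:main} is an $\epsilon_g$-FOSP. With probability at least $1-\delta$, the following bounds hold with absolute constants.
\begin{enumerate}[{\rm (i)}]
\item {\bf (iteration complexity)} The algorithm stops after $\cO(K_1)$ outer and $\cO(K_1M_1)$ inner iterations.
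\item {\bf (operation complexity)} It uses $\tO\big(K_1\min\{nM_1,\,1+(U_H/\mu_G)^{1/2}\}\big)$ gradients and Hessian-vector products.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item The pair $(H_\nu,\nu)$ gives $M_1\le2$ and the orders of \cite[Theorem 4]{HHL}. A pair with $\mu_G<\mu_H$ saves a factor $(\mu_H/\mu_G)^{1-\theta}$ or more in iterations. For $\alpha=\nu=1$ and $G_1\le H_1$, the usual factor $H_1^{1/2}$ becomes $H_1^{2/7}G_1^{3/14}$.
\item For weakly convex functions ($\alpha=0$), the dimension-free operation bound is known \cite{CDHS18,LOZ}. The iteration bound, which is $\cO(\Delta G_0^{3/7}H_1^{2/7}\epsilon_g^{-12/7})$ for $\nu=1$ and $G_0\le\mu_H$, appears to be new in this case as well.
\item The first-order bounds of \cite{HHL} are deterministic, whereas ours hold with high probability. Computing $\Eig$ exactly from $n$ products makes Algorithm~\ref{alg:main} deterministic and leaves its iteration bound unchanged. Also, our $U_H$ refers to a neighborhood of $\scL$ rather than to $\scL$ itself.
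\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:sosp}
Let Assumption~\ref{asp} hold with $\nu\in[0,1]$, let $(G_\alpha,\alpha)$ be any admissible pair with $\alpha>0$ satisfying \eqref{cond}, and let $\epsilon_H<\infty$. Define $K_1,M_1$ by \eqref{K1}, and put
\[
K_2=\Delta G_\alpha^{2/\alpha}\epsilon_H^{-(2+\alpha)/\alpha},\qquad
M_2=1+\min\Big\{\big(H_\nu G_\alpha^{-\nu/\alpha}\epsilon_H^{\nu/\alpha-1}\big)^{2/(4+3\nu)},\Big(\frac{U_H}{\epsilon_H}\Big)^{1/2}\Big\}.
\]
Any output of Algorithm~\ref{alg:main} is an $\epsilon_g$-FOSP. With probability at least $1-\delta$, the output is an $(\epsilon_g,\epsilon_H)$-SOSP and the following bounds hold, with constants depending only on $\alpha$.
\begin{enumerate}[{\rm (i)}]
\item {\bf (iteration complexity)} The algorithm stops after $\cO(K_1+K_2)$ outer and $\cO(K_1M_1+K_2M_2)$ inner iterations.
\item {\bf (operation complexity)} The number of gradients and Hessian-vector products is
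\[
\tO\Big(K_1\min\{nM_1,\,1+(U_H/\mu_G)^{1/2}\}+K_2\min\{nM_2,\,1+(U_H/\epsilon_H)^{1/2}\}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $\alpha=1$ gives \eqref{new}. Taking $(G_\alpha,\alpha)=(H_\nu,\nu)$ gives \eqref{old}, and even this choice sharpens the operation bound of \cite[Theorem 5]{HHL}. That bound multiplies both $K_1$ and $K_2$ by $\min\{n,U_H^{1/2}\epsilon_g^{-1/4}\}$. Here the factor on $K_1$ has order at most $\epsilon_g^{-\nu/(2+2\nu)}$, and the factor on $K_2$ does not involve $\epsilon_g$.
\end{remark}

\begin{remark}\label{rem:r0}
The set $\Omega$ need not be known. For an arbitrary fixed $R_0$ and small tolerances, dropping the first condition in \eqref{cond} adds $\cO(\epsilon^{-3/2})$ iterations and $\tO(\epsilon^{-3/2})$ operations. Here $\epsilon=\min\{\epsilon_g,\epsilon_H\}$, and the constants depend on $f$, $x^0$, $\Omega$ and $R_0$. Since $K_1$ and $K_2$ grow at least like $\epsilon_g^{-3/2}$ and $\epsilon_H^{-3}$, the stated orders in the tolerances hold under Assumption~\ref{asp} alone. We verify this at the end of Section~\ref{sec:p2}.
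\end{remark}

\section{A matching lower bound}\label{sec:lb}

In this section an algorithm may be randomized and may query arbitrary points. Each query returns the value of $f$ and its derivatives of all orders. The output is counted as a query. The proof of the next theorem is in Section~\ref{sec:p3}.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $\nu,\alpha\in[0,1]$ and $H_\nu,G_\alpha,U_H,\Delta,\epsilon_g>0$ satisfy $\mu_G\le\min\{\mu_H,U_H\}$ and $K_1\ge1/c$, and let $n$ be sufficiently large. Then for every algorithm there is a coercive $f\in C^\infty(\bR^n)$ with $f(0)-\min f\le\Delta$ and
\[
\|\nabla^2f(x)\|\le U_H,\quad \|\nabla^2f(x)-\nabla^2f(y)\|\le H_\nu\|x-y\|^\nu,\quad \|\cN(x)-\cN(y)\|\le G_\alpha\|x-y\|^\alpha
\]
for all $x,y$, such that with probability at least $1/2$ none of the first $cK_1M_1$ queries is an $\epsilon_g$-FOSP.
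\end{theorem}

\begin{remark}
Thus Theorem~\ref{thm:fosp}(i) is the optimal dimension-free bound. Choosing $\nu=0$ and $H_0=2U_H$ shows that the operation bound $K_1(U_H/\mu_G)^{1/2}$ is also optimal, up to logarithms, in terms of the parameters that it involves. We do not prove that the terms containing $K_2$ in Theorem~\ref{thm:sosp} are optimal.
\end{remark}

\section{Proofs of the main results}\label{sec:proof}

\subsection{Proof of the result in Section~\ref{sec:sub}}\label{sec:p1}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
(i) Suppose that $T_k\succeq0$. Put $S=T_k+\lambda I$ and $\bar s=Q_k^Ts$, so that $S\bar s=-\|b\|e_1$. The Lanczos relation gives
\[
\|(A+\lambda I)s+b\|\le\|A\|\,|e_k^T\bar s|,
\]
and the residual vanishes when the Krylov space stops growing, which happens for some $k\le n$.

The matrix $S$ is positive definite with condition number at most $\varkappa$. Hence a scaled Chebyshev polynomial $p$ of degree at most $k-1$ has $p(0)=1$ and $\|p(S)\|\le2e^{-(k-1)/\sqrt\varkappa}$. The vector $\bar s-p(S)\bar s$ lies in $\mathrm{span}\{e_1,\ldots,S^{k-2}e_1\}$, so its last entry is zero because $S$ is tridiagonal. The residual is therefore at most $2\|A\|e^{-(k-1)/\sqrt\varkappa}\|s\|$. This is at most $\lambda_0\|s\|/4$ once $k\ge1+\sqrt\varkappa\ln(8\varkappa)$.

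If $A\succeq0$, then $T_k\succeq0$ for all $k$. Finally, the condition on the variation of $\nabla^2F$ gives $\|\nabla F(y+s)-b-As\|\le\lambda_0\|s\|/4$. Adding the residual bound yields \eqref{ms}.

(ii) The function $F$ is nonincreasing along the segment from $z$ to its minimizer over $\cB$. Choose $w$ on this segment with $F(w)=\max\{\min_\cB F,F(z)-\sigma D^2/2\}$. Since $w$ minimizes $F$ on $[z,w]$,
\[
\tfrac\sigma2\|z-w\|^2\le F(z)-F(w)\le\tfrac12\sigma D^2.
\]
So $\|z-w\|\le D$, and the energy $E=F(u)-F(w)+\frac\sigma2\|v-w\|^2$ is initially at most $\sigma D^2$. The values $F(u)$ never increase, so we may assume that $F(u)\ge F(w)$ throughout. Then $E\ge\frac\sigma2\|v-w\|^2\ge0$.

We show by induction that $E\le\sigma D^2$ and $\|u-w\|\le4D$, and that each step produces a new energy $E^+$ with
\begin{equation}\label{energy}
(1+a)E^+\le E-\tfrac38\lambda_0\|s\|^2.
\end{equation}
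The induction hypothesis gives $\|v-w\|\le2D$, and hence
\[
\|y-w\|+r\le\frac{4mD+2D}{m+1}+\frac Dm\le4D.
\]
Thus the algorithm does not return early, $\tilde y\in\cB$, and $\|u^+-w\|\le4D$.

Let $\gamma=ma=\lambda_0/\lambda\in(0,1]$. As $F(u^+)=\min\{F(u),F(\tilde y)\}$, strong convexity gives
\begin{align*}
(1+a)\big(F(u^+)-F(w)\big)&\le F(u)-F(w)+\gamma\big(F(\tilde y)-F(u)\big)+a\big(F(\tilde y)-F(w)\big)\\
&\le F(u)-F(w)+\gamma g^T(\tilde y-u)+ag^T(\tilde y-w)-\tfrac{a\sigma}2\|\tilde y-w\|^2.
\end{align*}
The point $v^+$ is a convex combination of $v-ag/\sigma$ and $\tilde y$, so
\[
(1+a)\tfrac\sigma2\|v^+-w\|^2\le\tfrac\sigma2\|v-w\|^2-ag^T(v-w)+\tfrac{a^2}{2\sigma}\|g\|^2+\tfrac{a\sigma}2\|\tilde y-w\|^2.
\]
Add the two inequalities, and use $\gamma(\tilde y-u)+a(\tilde y-v)=(\gamma+a)s$ and $a^2/\sigma=\gamma/\lambda$. The result is
\[
(1+a)E^+\le E+ag^Ts+\gamma\big(g^Ts+\|g\|^2/(2\lambda)\big).
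\]
Squaring \eqref{ms} gives $g^Ts+\|g\|^2/(2\lambda)\le-\frac38\lambda\|s\|^2$, and in particular $g^Ts\le0$. This proves \eqref{energy} and completes the induction.

A step with $\lambda>\lambda_0$ has $\|s\|=r$, so it lowers $E$ by at least $3\sigma D^2/(8m)$. There are fewer than $3m$ such steps. At least $5m$ steps therefore have $a=1/m$, and the final energy is at most $(1+1/m)^{-5m}\sigma D^2\le\sigma D^2/32$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:main}}\label{sec:p2}

We assume \eqref{cond} until the last paragraph of this subsection. Consider one outer iteration, and put $\cB=B(x,R)$. The value $f(x)$ never increases, so $x\in\scL$ and $\cB\subseteq\Omega$. By step 1,
\begin{equation}\label{basic}
D\le R/10,\qquad \sigma D^2=\mu R^2/400,\qquad \mu/80\le\sigma/20.
\end{equation}
Since $5\sum_jD_j\le6D\le R$, all the balls $B(x,5D)$ and $B(z_j,5D_j)$ lie in $\cB$. Write $\mu(R)=\min\{\epsilon_g/R,\epsilon_H\}$ and
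\[
M(R)=1+\min\Big\{\Big(\frac{H_\nu R^\nu}{\mu(R)}\Big)^{\frac2{4+3\nu}},\Big(\frac{U_H}{\mu(R)}\Big)^{\frac12}\Big\},\qquad
W(R)=\min\Big\{nM(R),\,1+\Big(\frac{U_H}{\mu(R)}\Big)^{\frac12}\Big\}.
\]

The first lemma bounds the cost of an outer iteration, whether or not its subproblems are convex.

\begin{lemma}\label{lem:cost}
An outer iteration with radius $R$ uses $\cO(M(R))$ inner iterations and $\tO(W(R))$ operations.
\end{lemma}

\begin{proof}
For a given $m$, step 2 calls $\Step$ at most $16m$ times. Every such call has $\lambda_0=\sigma m^2\ge\mu m^2/4$ and $r\le Rm^{-3/2}$. It is applied to a function $F$ for which $\nabla^2F-\nabla^2f$ is a constant multiple of $I$ with norm at most $4\lambda_0$. By Theorem~\ref{thm:sub}(i), \textsc{inexact} is not raised once
\[
\min\{H_\nu R^\nu m^{-3\nu/2},\,2U_H\}\le\mu m^2/16.
\]
Since $m$ doubles at each repetition, the values of $m$ that are tried sum to $\cO(M(R))$.

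By Theorem~\ref{thm:sub}(i) again, each call uses at most $n$ products, and at most $\tO(1+(U_H/\mu)^{1/2}/m)$ products. Only logarithmically many values of $m$ are tried, and $M(R)\le1+(U_H/\mu)^{1/2}$. So the calls to $\Step$ cost $\tO(W(R))$ operations in total. The same bound covers the at most two calls to $\Eig$.
\end{proof}

Call an outer iteration \emph{regular} if its first call to $\Eig$ is accurate and $G_\alpha R^\alpha\le\mu/80$. In a regular iteration $\|\cN(x)\|\le1.05\sigma$. Moreover, by \eqref{neg} and \eqref{basic}, each $y\in\cB$ satisfies
\begin{equation}\label{alt}
\|\nabla^2f(y)-\nabla^2f(x)\|\le\sigma/20\qquad\text{or}\qquad\|\cN(y)-\cN(x)\|\le\sigma/20.
\end{equation}
Either alternative implies
\begin{equation}\label{weak}
\|\cN(y)\|\le1.1\sigma\qquad\forall y\in\cB.
\end{equation}
Hence, on $\cB$, each $\Phi_t$ is $\sigma$-strongly convex and each $F_j$ is $\sigma_j$-strongly convex. In particular, \textsc{indefinite} is not raised.

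The next lemma replaces the usual descent estimate along a direction of negative curvature.

\begin{lemma}\label{lem:env}
In a regular iteration with $\kappa>\mu/4$, one of the values $t=\pm D/2$ satisfies $\min_\cB\Phi_t\le f(x)-\sigma D^2/16$.
\end{lemma}

\begin{proof}
Here $\sigma=\kappa=-d^T\nabla^2f(x)d$. We first claim that
\begin{equation}\label{tilt}
\min_{u\in\bR^n}\big\{u^T\nabla^2f(y)u+3\sigma\|u-d\|^2\big\}\le-\sigma/2\qquad\forall y\in\cB.
\end{equation}
Under the first alternative in \eqref{alt}, take $u=d$. Under the second, let $u$ be the orthogonal projection of $d$ onto the range of $\cN(y)$. Since $\cN(x)\succeq-\nabla^2f(x)$,
\[
-u^T\nabla^2f(y)u=u^T\cN(y)u=d^T\cN(y)d\ge d^T\cN(x)d-\sigma/20\ge0.95\sigma.
\]
By \eqref{weak}, $\|u\|^2\ge0.95/1.1$, so $\|u-d\|^2=1-\|u\|^2\le0.15$. The expression in \eqref{tilt} is then at most $-0.95\sigma+0.45\sigma$, which proves the claim.

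Let $\ell=D/2$. For $|t|\le\ell$, let $y_t$ be the minimizer of $\Phi_t$ over $\cB$, and put $\varphi(t)=\Phi_t(y_t)$.

Case 1) Some $y_t$ lies on the boundary of $\cB$. Strong convexity gives
\[
\Phi_t(y_t)\le\Phi_t(x)-\tfrac12\sigma R^2=f(x)+\tfrac32\sigma t^2-\tfrac12\sigma R^2.
\]
For fixed $y$, the function $t'\mapsto\Phi_{t'}(y)-\frac32\sigma t'^2$ is affine, so its minimum over $[-\ell,\ell]$ is attained at an endpoint. Thus $\min_\pm\Phi_{\pm\ell}(y_t)\le f(x)+\frac32\sigma\ell^2-\frac12\sigma R^2$. This suffices because $R\ge20\ell$.

Case 2) Every $y_t$ is interior. Then $\nabla f(y_t)+3\sigma(y_t-x-td)=0$. By the implicit function theorem, $y_t$ is $C^1$ in $t$, with derivative $3\sigma(\nabla^2f(y_t)+3\sigma I)^{-1}d$. Since $\varphi'(t)=-3\sigma d^T(y_t-x-td)$, we obtain
\[
\varphi''(t)=3\sigma-9\sigma^2d^T(\nabla^2f(y_t)+3\sigma I)^{-1}d.
\]
This equals the minimum in \eqref{tilt} at $y=y_t$, so $\varphi''\le-\sigma/2$. Therefore
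\[
\tfrac12\big(\varphi(\ell)+\varphi(-\ell)\big)\le\varphi(0)-\sigma\ell^2/4\le f(x)-\sigma D^2/16.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reg}
A regular outer iteration does not halve $R$.
\end{lemma}

\begin{proof}
Consider the last pass through step 2, in which no flag is raised.

Case 1) $\kappa>\mu/4$. Take $t$ from Lemma~\ref{lem:env}, and note that $\Phi_t(x)-\sigma D^2/2=f(x)-\sigma D^2/8$. Since $f\le\Phi_t$, Theorem~\ref{thm:sub}(ii) gives $f(\hat x)\le f(x)-\sigma D^2/16+\sigma D^2/32$. So step 3 accepts $\hat x$.

Case 2) $\kappa\le\mu/4$. Now $\sigma=\mu/4$ and $D=R/10$. For the last Newton step, \eqref{ms} gives $\nabla F_J(\hat x)^Ts\le-\lambda\|s\|^2/2$. By strong convexity and $\lambda\ge\sigma_J$,
\begin{equation}\label{last}
F_J(\hat x)\le F_J(z_J)-\sigma_J\|s\|^2.
\end{equation}
Also $F_{j+1}(z_{j+1})=F_j(z_{j+1})\le F_j(z_j)$. It follows that
\begin{equation}\label{chain}
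f(\hat x)\le F_j(\hat x)\le F_J(\hat x)\le F_j(z_j),\qquad 0\le j\le J.
\end{equation}

Put $\Gamma_j=F_j(z_j)-\min_\cB F_j$. If $\Gamma_0>\sigma D^2/2$, then \eqref{chain} with $j=1$ and Theorem~\ref{thm:sub}(ii) give $f(\hat x)\le F_0(z_1)\le f(x)-15\sigma D^2/32$, and step 3 accepts $\hat x$.

Otherwise, $\Gamma_j\le\sigma_jD_j^2/2$ for all $j\le J$. Indeed, if this holds for some $j<J$, then $F_{j+1}\ge F_j$ and Theorem~\ref{thm:sub}(ii) give
\[
\Gamma_{j+1}\le F_j(z_{j+1})-\min_\cB F_j\le\sigma_jD_j^2/32=\sigma_{j+1}D_{j+1}^2/2.
\]
By \eqref{chain} and strong convexity, both $\hat x$ and $z_j$ lie within $D_j$ of the minimizer of $F_j$ over $\cB$. Hence $\|\hat x-z_j\|\le2D_j$. By \eqref{last}, $\|s\|^2\le D_J^2/2$, which forces $\lambda=\sigma_J$. So \eqref{ms} gives $\|\nabla F_J(\hat x)\|\le\frac32\sigma_JD_J$. Since $\sigma_jD_j=2^{-j}\sigma D$ and $J\ge1$,
\[
\|\nabla f(\hat x)\|\le\tfrac32\sigma_JD_J+6\sum_{j=0}^J\sigma_jD_j\le13\sigma D=\tfrac{13}{40}\mu R\le\epsilon_g.
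\]
Finally, \eqref{weak} gives $\hat\kappa\le1.1\sigma\le\mu/2$. So the algorithm stops in step 4 unless step 3 has already accepted $\hat x$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fosp} and \ref{thm:sosp}]
Step 4 checks the gradient of the output directly. From now on assume that all calls to $\Eig$ are accurate, which has probability at least $1-\delta$. If $\epsilon_H<\infty$, any output then satisfies $\lambda_{\min}(\nabla^2f(\hat x))\ge-\mu/2-\mu/80\ge-\epsilon_H$.

Let $R_*=\epsilon_g/\mu_G=(\epsilon_g/G_\alpha)^{1/(1+\alpha)}$ if $\epsilon_H\ge\mu_G$, and let $R_*=(\epsilon_H/G_\alpha)^{1/\alpha}<\epsilon_g/\mu_G$ otherwise. In both cases $R_*\le R_0$ and
\[
\mu(R_*)=G_\alpha R_*^\alpha=\min\{\mu_G,\epsilon_H\}.
\]
Put $c_*=1/160$ if $\epsilon_H=\infty$, and $c_*=80^{-1/\alpha}/2$ otherwise. Every outer iteration with $R\le2c_*R_*$ is regular. By Lemma~\ref{lem:reg}, the radius never falls below $c_*R_*$.

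Let $\tau(R)=\mu(R)R^2$, so that $\tau(R)\le\epsilon_gR_0\le\Delta$ for $R\le R_0$. By \eqref{basic}, every outer iteration with radius $R$, except the last one, lowers $f$ by at least $\tau(R)/12800$. So there are $\cO(\Delta/\tau(R))$ outer iterations with radius $R$.

Let $X$ be any of the functions $1$, $M$ and $W$. For $t\ge1$ we have
\[
t\,\tau(R)\le\tau(tR)\le t^2\tau(R),\qquad X(R)\le X(tR)\le t^{4/7}X(R).
\]
Hence $X(tR)/\tau(tR)\le t^{-3/7}X(R)/\tau(R)$. Summing a geometric series over the radii $2^{-i}R_0\ge c_*R_*$ gives
\[
\sum_R\frac{\Delta X(R)}{\tau(R)}=\cO\Big(\frac{\Delta X(c_*R_*)}{\tau(c_*R_*)}\Big)=\cO\Big(c_*^{-2}\,\frac{\Delta X(R_*)}{\tau(R_*)}\Big).
\]
The pair $(\Delta/\tau(R_*),M(R_*))$ equals $(K_1,M_1)$ if $\epsilon_H\ge\mu_G$, and $(K_2,M_2)$ otherwise. Lemma~\ref{lem:cost} now gives all the stated bounds.
\end{proof}

It remains to justify Remark~\ref{rem:r0}. By compactness, $\scL+B(0,R')\subseteq\Omega$ for some $R'>0$. An accepted step with $R>R'$ lowers $f$ by at least a fixed multiple of $\epsilon$, so there are $\cO(1/\epsilon)$ outer iterations with $R>R'$. The bounds involving only $U_H$ in the proof of Lemma~\ref{lem:cost} do not use $\Omega$. They show that each of these outer iterations costs $\cO(\epsilon^{-1/2})$ inner iterations and $\tO(\epsilon^{-1/2})$ operations. Once $R\le R'$, the proof above applies with the current radius in place of $R_0$.

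\subsection{Proof of the result in Section~\ref{sec:lb}}\label{sec:p3}

The hard function consists of $K$ blocks. Each block is a convex chain with a rough Hessian, which takes about $m$ queries to traverse. A concave term at its end amplifies the signal and activates the next block. The chain becomes exactly quadratic before the concave term starts to act.

\paragraph{Construction.} Fix a convex $\vartheta\in C^\infty(\bR)$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta'=1$ on $[1,\infty)$. Put
\[
\phi(s)=\int_0^st\,\vartheta'(2|t|-1)\,dt,\qquad \psi(s)=\frac{s^2}2-\phi(s).
\]
Then $\phi$ is convex and vanishes on $[-\frac12,\frac12]$. Also $0\le\psi\le\frac12$, $|\psi'|\le1$, and $\psi'=0$ outside $[-1,1]$.

Fix a nonnegative $\beta\in C^\infty(\bR)$ such that $\beta'$ has compact support, $0\le\beta'\le125$, $\beta'=125$ on $[-600,600]$, and $|\beta''|\le\frac14$. Let $\chi(q)=\vartheta'((q-5)/(b-5))$, where $b>5$ is so large that the Hessian of $(q,p)\mapsto\chi(q)\beta(p)$ has norm at most $\frac12$ everywhere. Thus $\chi=0$ on $(-\infty,5]$ and $\chi=1$ on $[b,\infty)$. Put $b_1=24b+29$. All of these choices are absolute, and $C$ will denote absolute constants.

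Let $m,K\ge1$ be integers. A block is a vector $(p,z_1,\ldots,z_{m-1},q)\in\bR^{m+1}$. Write $w_0=p$, $w_i=\sqrt m\,z_i$ for $0<i<m$, and $w_m=q$. Put $s_i=m(w_i-w_{i-1})$ and
\[
\Lambda=\frac1m\sum_{i=1}^m\psi(s_i)\in[0,\tfrac12],\qquad S=\frac1m\sum_{i=1}^m\phi(s_i)+\vartheta(\Lambda+q-1).
\]
The function $S$ is convex. Indeed, it is obtained by inserting the convex functions $\frac1m\sum_i\phi(s_i)$ and $\frac1{2m}\sum_is_i^2+q-1$ into $(a,a')\mapsto a+\vartheta(a'-a)$, which is convex and nondecreasing in both arguments. On the half-space $q\ge2$, $S$ is a quadratic polynomial.

Let $T=K(m+1)$. For $y\in\bR^T$ made of $K$ consecutive blocks, define
\[
g(y)=\sum_{k=1}^K\big[S_k-b_1\vartheta(q_k-3)-\chi(q_{k-1})\beta(p_k)\big],\qquad h(y)=\tfrac12\|y\|^2+g(y).
\]
Here the subscript $k$ refers to block $k$, and $q_0:=b$.

The linear map from a block to $(s_i)$ has norm at most $2m^{3/2}$. Hence the first three derivatives of $\Lambda$ have norms at most $Cm$, $Cm^2$ and $Cm^{7/2}$. The last two bounds also hold for $\frac1m\sum_i\phi(s_i)$. The chain rule then gives
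\begin{equation}\label{gsm}
\|\nabla^2g(y)\|\le Cm^2,\qquad\|\nabla^2g(y)-\nabla^2g(y')\|\le Cm^{7/2}\|y-y'\|.
\end{equation}
The pairs $(q_{k-1},p_k)$ are disjoint. So, with $e_{q_k}$ the coordinate vector of $q_k$,
\begin{equation}\label{glow}
\nabla^2g(y)\succeq-\tfrac12I-b_1\sum_k\vartheta''(q_k-3)\,e_{q_k}e_{q_k}^T.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\rho=m^{-3/2}/8$.
\begin{enumerate}[{\rm (i)}]
\item For $1\le t\le T$, we have $g(y)=g(y_1,\ldots,y_t,0,\ldots,0)$ on the open set $\{y:|y_j|<\rho\ \text{for all}\ j\ge t\}$.
\item If $\|\nabla h(y)\|\le1$, then $q_K\ge b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On this set, $|s_i|<\frac12$ whenever $s_i$ joins two coordinates of index at least $t$. Also $q_k<\frac12$ whenever $q_k$ has index at least $t$, and then $\vartheta(\Lambda_k+q_k-1)=\vartheta(q_k-3)=\chi(q_k)=0$. So every term that involves a coordinate of index greater than $t$ vanishes on the set.

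(ii) It suffices to show that $q_{k-1}\ge b$ implies $q_k\ge b$. We work in block $k$ and drop the subscript. In the variables $w$, the squared norm of the block is $\sum_j\omega_jw_j^2$, where $\omega_0=\omega_m=1$ and $\omega_j=1/m$ otherwise. Define a direction $\zeta$ in these variables by
\[
\zeta_0=1,\qquad m(\zeta_i-\zeta_{i-1})=\sum_{j<i}\omega_j\zeta_j\quad(1\le i\le m).
\]
Then $\zeta_{i-1}\le\zeta_i\le(1+2/m)\zeta_{i-1}$, so $1\le\zeta_i\le8$. The direction has norm at most $14$, and $Z:=\sum_{j=0}^m\omega_j\zeta_j$ lies in $[2,24]$. Summation by parts gives
\begin{equation}\label{green}
\sum_{j=0}^m\omega_jw_j\zeta_j+\sum_{i=1}^ms_i(\zeta_i-\zeta_{i-1})=Zq.
\end{equation}

Put $\eta=\vartheta'(\Lambda+q-1)\in[0,1]$. The derivative of $S$ along $\zeta$ is
\[
\sum_i\big(s_i-(1-\eta)\psi'(s_i)\big)(\zeta_i-\zeta_{i-1})+\eta\zeta_m.
\]
This differs from the second sum in \eqref{green} by at most $7+8$. Let $Y=b_1\vartheta'(q-3)+\chi'(q)\beta(p_{k+1})\ge0$, with the last term omitted if $k=K$. The derivative of $h$ along $\zeta$ is at most $14$ in absolute value, and $\chi(q_{k-1})=1$. This gives the first inequality below. The reversed direction $(\zeta_{m-i})_i$ gives the second in the same way:
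\[
|Zq-\beta'(p)-\zeta_mY|\le29,\qquad|Zp-\zeta_m\beta'(p)-Y|\le29.
\]

Suppose that $q<4$. The first inequality gives $Y\le125$, and the second then gives $|p|\le577$. So $\beta'(p)=125$, and the first inequality gives $Zq\ge96$, a contradiction. Hence $q\ge4$ and $Y\ge b_1$. The first inequality now yields $q\ge(b_1-29)/24=b$.
\end{proof}

We next embed $g$ in $\bR^n$ and switch it off far from the origin. For $V\in\bR^{n\times T}$ with orthonormal columns and $L\ge1$, put
\[
\bar f(x)=\tfrac12\|x\|^2+\xi(x)\,g(V^Tx),\qquad\xi(x)=1-\vartheta'\big(L^{-1}\ln\|x\|-1\big),\quad\xi(0)=1.
\]
Thus $\xi=1$ for $\|x\|\le e^L$ and $\xi=0$ for $\|x\|\ge e^{2L}$. The function $\bar f$ is smooth and coercive. Let $\bar\cN=(\nabla^2\bar f)_-$.

\begin{lemma}\label{lem:fbar}
There is an absolute constant $C_0\ge1$ such that the following hold for some $L=L(K,m)$, and for all $n$, $V$, $x$ and $x'$.
\begin{enumerate}[{\rm (i)}]
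\item $\bar f(0)-\min\bar f\le C_0K$, and $\|\nabla\bar f(x)\|>1$ if $\|x\|\ge e^L$.
\item $\|\nabla^2\bar f(x)\|\le C_0m^2$ and $\|\nabla^2\bar f(x)-\nabla^2\bar f(x')\|\le C_0\min\{m^2,m^{7/2}\|x-x'\|\}$.
\item $\|\bar\cN(x)-\bar\cN(x')\|\le C_0\min\{1,\|x-x'\|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C'$ denote constants that depend only on $K$ and $m$, and let $o(1)$ denote quantities bounded by $C'/L$. We have $\|\nabla^j\xi(x)\|\le C/(L\|x\|^j)$ for $j=1,2,3$. We also have $|g(y)|\le C'(1+\|y\|^2)$ and $\|\nabla g(y)\|\le C'(1+\|y\|)$. Therefore
\begin{equation}\label{AE}
\nabla^2\bar f=A+E,\qquad A(x)=I+\xi(x)V\nabla^2g(V^Tx)V^T,
\end{equation}
where the spectral norm and the Lipschitz constant of $E$ are $o(1)$.

(i) Since $S_k\ge0$, we have $\bar f\ge\sum_k(\frac12q_k^2-b_1|q_k|-\sup\beta)\ge-CK$, while $\bar f(0)\le0$. The function $g$ is the sum of a convex function minimized at $0$ and a Lipschitz function, so $y^T\nabla g(y)\ge-C'\|y\|$. For $\|x\|\ge e^L$ and $L$ large, it follows that
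\[
x^T\nabla\bar f(x)\ge(1-o(1))\|x\|^2-C'\|x\|>\|x\|.
\]

(ii) This follows from \eqref{gsm} and \eqref{AE} for $L$ large.

(iii) By \eqref{glow} and \eqref{AE}, for $L$ large, $\|\bar\cN\|\le C$ and $\bar\cN$ has rank at most $K$. It remains to show that $\bar\cN$ is $C$-Lipschitz near each point $\bar x$.

Let $\bar q_k$ be the coordinates $q_k$ of $V^T\bar x$. Split the blocks into consecutive groups by cutting after every block with $\bar q_k<5$. Near $\bar x$, no term of $g$ couples different groups, and $q_k>4$ for every block that is not last in its group. Call a group \emph{rough} if its last block has $\bar q_k<3$. Let $P$ be the orthogonal projector onto the span of the columns of $V$ that belong to rough groups. Near $\bar x$ we then have
\[
A=A_1+A_2,\qquad A_1=PAP,\qquad A_2=(I-P)A(I-P).
\]
For $x,x'$ near $\bar x$, write $[X]=X(x')-X(x)$ and $t=\|x'-x\|$.

In a rough group all the coefficients $\vartheta''(q_k-3)$ vanish, so \eqref{glow} gives $A_1\succeq P/2$. Also $\|[A_1]\|_F\le C't$. In every other group all $q_k$ exceed $2$, so all $S_k$ are quadratic. The remaining terms of $g$ have bounded third derivatives and depend on at most two variables each, and each variable occurs in at most two of them. Hence $\|[A_2]\|_F\le(C+o(1))t$.

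The matrix $\bar\cN$ is the Frobenius projection of $-\nabla^2\bar f$ onto the positive semidefinite cone. Projections are firmly nonexpansive, so
\begin{equation}\label{firm}
\|[\bar\cN]\|_F^2\le\big|\big\langle[\bar\cN],\,[A_1]+[A_2]+[E]\big\rangle\big|.
\end{equation}
Since $[\bar\cN]$ has rank at most $2K$, \eqref{firm} and (ii) give the preliminary bound $\|[\bar\cN]\|_F\le C't$. For the same reason, $|\langle[\bar\cN],[E]\rangle|\le o(1)t^2$.

To control the term with $A_1$, put $X=P\bar\cN$. Multiplying $\nabla^2\bar f\,\bar\cN=-\bar\cN^2$ on the left by $P$ gives
\[
A_1X+X\bar\cN=-PE\bar\cN.
\]
For every matrix $Y$ with $Y=PY$ we have $\langle Y,A_1Y+Y\bar\cN\rangle\ge\frac12\|Y\|_F^2$, and hence $\|Y\|_F\le2\|A_1Y+Y\bar\cN\|_F$. Taking $Y=X$ gives $\|X\|_F=o(1)$. Subtracting the equations at $x'$ and $x$ gives
\[
A_1(x')[X]+[X]\bar\cN(x')=-P[E\bar\cN]-[A_1]X(x)-X(x)[\bar\cN].
\]
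Each term on the right has Frobenius norm at most $o(1)t$, so $\|[X]\|_F\le o(1)t$. Consequently $|\langle[\bar\cN],[A_1]\rangle|=|\langle[X],[A_1]\rangle|\le o(1)t^2$.

Inequality \eqref{firm} now reads $\|[\bar\cN]\|_F^2\le(C+o(1))\,t\,\|[\bar\cN]\|_F+o(1)t^2$. For $L$ large, independently of $\bar x$, $n$ and $V$, this gives $\|[\bar\cN]\|_F\le Ct$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $m=\lfloor M_1\rfloor-1\ge1$ and $K=\lfloor K_1/C_0^2\rfloor$. With $c=1/(4C_0^2)$ we have $K\ge1$ and $T\ge cK_1M_1$. Put
\[
\mu=\mu_G/C_0,\qquad R=\epsilon_g/\mu\ge\epsilon_g/\mu_G,\qquad f(x)=\mu R^2\bar f(x/R).
\]
By Lemma~\ref{lem:fbar}, the gap of $f$ is at most $C_0^2K\epsilon_g^2/\mu_G\le\Delta$, and $\|\nabla^2f\|\le\mu_Gm^2\le U_H$. The $\alpha$-H\"older modulus of $\cN$ is at most $\mu_GR^{-\alpha}\le\mu_G^{1+\alpha}\epsilon_g^{-\alpha}=G_\alpha$. The $\nu$-H\"older modulus of $\nabla^2f$ is at most
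\[
\mu_GR^{-\nu}m^{(4+3\nu)/2}\le\mu_G^{1+\nu}\epsilon_g^{-\nu}(\mu_H/\mu_G)^{1+\nu}=H_\nu.
\]
Since $\nabla f(x)=\epsilon_g\nabla\bar f(x/R)$, it suffices to consider an algorithm that queries $\bar f$ and seeks a point with $\|\nabla\bar f\|\le1$.

Draw $V=(v_1,\ldots,v_T)$ uniformly at random. Simulate the algorithm, answering its $t$th query $x^t$ as if $g(y)$ were replaced by $g(y_1,\ldots,y_t,0,\ldots,0)$. Then $x^t$ depends only on the random seed and $v_1,\ldots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Chebyshev's inequality gives
\[
\mathbb P\big(\|x^t\|\le e^{2L}\ \text{and}\ |v_j^Tx^t|\ge\rho\big)\le\frac{e^{4L}}{\rho^2(n-T)},\qquad t\le j\le T.
\]
The numbers $L$, $\rho$ and $T$ do not depend on $n$. So for $n$ large, with probability at least $1/2$, none of these events occurs.

Suppose that none occurs. Each simulated answer is then the true answer for $\bar f$, by Lemma~\ref{lem:chain}(i) if $\|x^t\|\le e^{2L}$, and because $\xi$ vanishes near $x^t$ otherwise. Thus $x^1,\ldots,x^T$ are the queries of the true run. If $\|x^t\|\ge e^L$, then $\|\nabla\bar f(x^t)\|>1$ by Lemma~\ref{lem:fbar}(i). Otherwise $V^T\nabla\bar f(x^t)=\nabla h(V^Tx^t)$ and $q_K=v_T^Tx^t<\rho<b$, so Lemma~\ref{lem:chain}(ii) gives the same conclusion. Averaging over $V$ yields one fixed $V$ for which the algorithm fails with probability at least $1/2$.
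\end{proof}

\end{document}
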